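# A Sharp Distortion Exponent for $p$-Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster proved that the $\frac1{p-1}$-th power of the $p$-resistance is a metric on the vertices of a weighted graph. We determine how far this property is from a characterization. For every fixed $p\in(1,\infty)$, the worst-case distortion of embedding an $n$-point metric space into such a metric is $n^{1/p+o(1)}$. The lower bound is $\Omega(n^{1/p})$ and allows any number of auxiliary vertices. It rests on a parallel law for the effective resistances of well-separated pairs. The upper bound uses no auxiliary vertices. We also find the exponent for every smaller positive power of the $p$-resistance, which includes the $p$-resistance itself when $p\le 2$. Finally, for $s>p$ we show that $s$-resistance metrics can need polynomial distortion to embed into $p$-resistance metrics.

## 1 Introduction

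Distances derived from electrical networks are used in semi-supervised learning and clustering because they respond to the number of paths between two vertices as well as to their lengths. The $p$-resistance $r_{\mathcal G,p}$ of Herbster and Lever [9] is a one-parameter family of such measures (see also [1, 14]). It is the reciprocal of the minimum cut at $p=1$ and the effective resistance at $p=2$. Herbster [8] proved that for $p>1$,

$$r_{\mathcal G,p}(a,c)^{\frac1{p-1}}\le r_{\mathcal G,p}(a,b)^{\frac1{p-1}}+r_{\mathcal G,p}(b,c)^{\frac1{p-1}}. \tag{1}$$

Hence $r_{\mathcal G,p}^{1/\beta}$ is a metric for every $\beta\ge p-1$. The choice $\beta=1$, available for $p\le2$, gives the $p$-resistance itself. The choice $\beta=p$ gives the flow metrics of [10].

On three points nothing can be added to (1), since a star or a path realizes every triangle. We ask how much can be added on $n$ points. Let $D_{p,\beta}(n)$ be the worst-case distortion needed to realize an $n$-point metric as $r_{\mathcal G,p}^{1/\beta}$ on some of the vertices of a graph. Our main result is that, for fixed $p>1$ and $\beta$,

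$$D_{p,\beta}(n)=\begin{cases}n^{\frac1p+o(1)} & p-1\le\beta\le p,\\[2pt] n^{1-\frac{p-1}{\beta}+o(1)} & \beta\ge p.\end{cases} \tag{2}$$

The case $\beta=p-1$ measures the strength of (1). Some tables of numbers obey (1) and yet are a factor $\Omega(n^{1-1/p})$ away from the $p$-resistances of every graph. On the other hand, every table that obeys (1) is within a factor $n^{1-1/p+o(1)}$ of the $p$-resistances of some graph, so no further inequality can exclude more than this.

Inequality (1) also appears in [6, 2, 10], and the path shows that its exponent is optimal. The path also gives the lower bound in (2) when $\beta\ge p$, but it gives nothing at $\beta=p-1$. At $p=1$ the resistance is an ultrametric [5], and the worst-case distortion into ultrametrics is well known to be $n-1$. At $p=2$, Weihrauch [16] characterizes the metrics that can be realized exactly, and the conformal dimension of resistance metrics is studied in [15]. Effective resistance embeds isometrically into $\ell_1$ (see [10]), so expanders give $D_{2,1}(n)=\Omega(\log n)$ by [11]. We know of no polynomial lower bound in the literature for $\beta=p-1$ and $p>1$.

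Section 2 gives the definitions and the known results that we use. Inequality (1) extends the series law from edge resistances to effective resistances, and in Section 3 we do the same for the parallel law. Sections 4 and 5 prove the lower and upper bounds in (2). We conclude in Section 6 by comparing different values of $p$.

## 2 $p$-Resistive networks

Graphs are finite, connected and undirected, and $p\in(1,\infty)$. An edge $xy$ has a weight $A_{xy}>0$ and resistance $1/A_{xy}$. Parallel edges may be merged by adding their weights. The *power* of a labelling $u:V_{\mathcal G}\to\mathbb R$ is

$$P(u):=\|u\|_{\mathcal G,p}^p=\sum_{xy\in E_{\mathcal G}}A_{xy}|u(x)-u(y)|^p .$$

**Definition 1.** *The* $p$-resistance *between distinct vertices is*

$$r_{\mathcal G,p}(a,b):=\big(\min\{P(u):u(a)=1,\ u(b)=0\}\big)^{-1},$$

*and $r_{\mathcal G,p}(a,a):=0$.*

We write $r$ when $\mathcal G$ and $p$ are understood. Note that $r(x,y)\le 1/A_{xy}$ for every edge.

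**Definition 2.** *A finite metric space $(X,\rho)$* embeds into $r_{\mathcal G,p}^{1/\beta}$ with distortion $D$ *if $X\subseteq V_{\mathcal G}$ and*

$$\rho(x,y)/D\le r_{\mathcal G,p}(x,y)^{1/\beta}\le\rho(x,y)\qquad(x,y\in X).$$

*We let $D_{p,\beta}(n)$ be the supremum, over spaces with at most $n$ points, of the infimum of such $D\ge1$ over all graphs.*

The normalization is harmless because all edge resistances can be scaled together. We use the following results.

**Theorem 1.**

1. *(Herbster [8]) For $\beta\ge p-1$, the function $r_{\mathcal G,p}^{1/\beta}$ is a metric on $V_{\mathcal G}$.*
2. *(Matoušek [12]) For each fixed $\nu\ge3$, every $n$-point metric space embeds into Euclidean $\mathbb R^\nu$ with distortion $O(n^{2/\nu}\log^{3/2}n)$.*

Write $\wedge$ and $\vee$ for the pointwise minimum and maximum, and let $w_\pm:=(\pm w)\vee0$. The next lemma collects standard truncation inequalities. Its first part is the step on which the proof of (1) in [8] rests.

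**Lemma 1.** *For all labellings $f,g,w$,*

1. $P(w_+)+P(w_-)\le P(w)$;
2. $P(f\wedge g)+P(f\vee g)\le P(f)+P(g)$;
3. $P\big((-f)\vee(g\wedge f)\big)\le P(f)+P(g)$.

*Proof.* Consider one edge $xy$. Part 1 follows from $s^p+t^p\le(s+t)^p$ for $s,t\ge0$.

Part 2 is an equality on this edge unless $f-g$ changes sign, say $f(x)>g(x)$ and $f(y)<g(y)$. In that case the new differences $f(x)-g(y)$ and $g(x)-f(y)$ lie between the two old differences and have the same sum. Convexity of $|\cdot|^p$ gives the claim.

In part 3, the labelling on the left changes along the edge by at most $\max(|f(x)-f(y)|,|g(x)-g(y)|)$. □

## 3 Parallel Inequality

Resistors $\pi_1,\dots,\pi_k$, each held at unit voltage, dissipate power $\sum_i1/\pi_i$. If the $\pi_i$ are only effective resistances, the power can be far smaller, because all $k$ currents may share one edge. We show that this cannot happen when the pairs are far apart.

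Let $T_i=\{a_i,b_i\}$, $i=1,\dots,k$, be two-element sets of vertices, and let $\pi_i\ge r(a_i,b_i)$. For $K>0$, call this system *$K$-separated* if

$$r(v,w)\ge K\max(\pi_i,\pi_j)\qquad(v\in T_i,\ w\in T_j,\ i\ne j).$$

We first show that some pair can be cheaply isolated from all the others. At $p=1$ the analogous object is a leaf of a Gomory–Hu tree [5]. At $p=2$, Ding, Lee and Peres [3, Proposition 2.10] prove a statement of this kind using linear network theory.

**Lemma 2** (Isolation)**.** *In a nonempty $K$-separated system there are an index $i$, a vertex $v\in T_i$ and a labelling $\chi\ge0$ such that $\chi(v)=1$, $\chi$ vanishes on every $T_j$ with $j\neq i$, and $P(\chi)\le 6^p/(K\pi_i)$.*

*Proof.* Call a triple $(f,i,v)$ *admissible* if

$$f\ge0,\qquad v\in T_i,\qquad f(v)=1,\qquad P(f)\le \frac{3^p}{K\pi_i}.$$

The constant labelling $1$ gives an admissible triple. Choose one for which the support of $f$ is smallest. We claim that $f<\frac12$ on every $T_j$ with $j\ne i$.

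Suppose instead that $f(w)\ge\frac12$ for some $w\in T_j$. By Definition 1 there is a labelling $g$ with $g(v)=1$, $g(w)=-\frac12$ and

$$P(g)=\frac{(3/2)^p}{r(v,w)}\le\frac{(3/2)^p}{K\pi_j}.$$

Let $f_1:=f\wedge g_+$ and $f_2:=f\wedge g_-$. These are the positive and negative parts of $(-f)\vee(g\wedge f)$. Lemma 1 therefore gives

$$P(f_1)+P(f_2)\le\frac{3^p}{K\pi_i}+2^{-p}\frac{3^p}{K\pi_j}.$$

Since $f_1(v)=1$ and $f_2(w)=\frac12$, one of $(f_1,i,v)$ and $(2f_2,j,w)$ is admissible. Both have smaller support than $f$, because $f_1(w)=f_2(v)=0$. This contradiction proves the claim. Now take $\chi:=(2f-1)_+$. □

**Theorem 2** (Parallel Inequality)**.** *Given a $K$-separated system, every labelling with $u(a_i)=1$ and $u(b_i)=0$ for all $i$ satisfies*

$$P(u)\ge\Big(1-\frac{6^p}{K}\Big)\sum_{i=1}^k\frac1{\pi_i}. \tag{3}$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Take $i,v,\chi$ from Lemma 2. We may assume that $v=a_i$; otherwise replace $u$ by $1-u$ and exchange the names within every pair.

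The labelling $u\wedge\chi$ equals $1$ at $a_i$ and $0$ at $b_i$, so its power is at least $1/\pi_i$. By Lemma 1,

$$P(u)\ge P(u\vee\chi)+P(u\wedge\chi)-P(\chi)\ge P(u\vee\chi)+\Big(1-\frac{6^p}K\Big)\frac1{\pi_i}.$$

The labelling $u\vee\chi$ agrees with $u$ on the other pairs, so the inductive hypothesis applies to it. □

## 4 Lower bound

The *double tree* $\mathcal H(J,M)$ consists of two complete binary trees of depth $J\ge1$, with roots $a$ and $b$, whose corresponding leaves are identified. Each tree edge is replaced by a path of $M$ edges. We call these paths *branches* and their edges *steps*. A branch between levels $j-1$ and $j$ of either tree has *depth* $j$, as do its steps. This graph is series-parallel and has at most $2^{J+2}M$ vertices. Set

$$\alpha:=2\cdot4^{\frac1{p-1}},\qquad \kappa:=(2\cdot6^p)^{\frac1{p-1}},\qquad C_0:=16\cdot32^{\frac1{p-1}}.$$

The next lemma says that a graph which keeps the steps short and the branches apart must bring the roots close together. The graph need not contain any edge of $\mathcal H$.

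**Lemma 3.** *Let $\mathcal G$ contain the vertices of $\mathcal H(J,M)$, and let $d:=r_{\mathcal G,p}^{1/(p-1)}$. Let $\ell_1,\dots,\ell_J>0$ satisfy $\ell_{j+1}\ge\alpha\ell_j$. Suppose that for every $j$,*

1. *$d(x,y)\le\ell_j$ for each step $xy$ of depth $j$;*
2. *$d(x,y)\ge\kappa\ell_j$ whenever $x$ and $y$ lie on vertex-disjoint branches of depth $j$.*

*Then*

$$d(a,b)\le C_0\,2^{-\frac J{p-1}}M\ell_J. \tag{4}$$

*Proof.* Let $\delta:=d(a,b)$, and let $u$ minimize the power in $\mathcal G$ subject to $u(a)=\delta$ and $u(b)=0$. Then $P(u)=\delta^p/r(a,b)=\delta$. Write $\nabla w:=w(x)-w(y)$ on an oriented edge $xy$. By optimality of $u$, the linear functional

$$w\mapsto\sum_{xy\in E_{\mathcal G}}A_{xy}|\nabla u|^{p-1}\operatorname{sgn}(\nabla u)\,\nabla w$$

vanishes whenever $w(a)=w(b)$. Its value at $u$ is $\delta$, so it equals $w(a)-w(b)$.

For an interval $I$, let $u_I$ be $u$ truncated to $I$. On every edge we have $\nabla u_I\cdot\nabla u\ge0$ and $|\nabla u_I|\le|\nabla u|$. Evaluating the functional at $u_I$ gives

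$$P(u_I)\le u_I(a)-u_I(b)\le|I|. \tag{5}$$

Set $\tau_j:=\ell_j(32\cdot2^{J-2j})^{1/(p-1)}$, so that $\tau_{j+1}\ge2\tau_j$. Call a step of depth $j$ *steep* if the values of $u$ at its ends differ by at least $2\tau_j$. A step *crosses* $t$ if $t$ lies strictly between these two values. Fix $t\in(0,\delta)$ that is not a value of $u$, and let $m_j$ be the number of branches of depth $j$ that contain a steep step crossing $t$.

To bound $m_j$, choose one such step on each of these branches. Colour the branches of depth $j$ with two colours so that siblings differ and mirror images differ. Branches of the same colour are then vertex-disjoint. The values of $u$ at the ends of a chosen step span at least one of $[t-\tau_j,t]$ and $[t,t+\tau_j]$. Hence at least $m_j/4$ chosen steps have the same colour and span the same interval $I$.

By the hypotheses, these steps form a $(2\cdot6^p)$-separated system with every $\pi_i$ equal to $\ell_j^{p-1}$. Apply (3) to $(u_I-\min I)/\tau_j$ and use (5). This gives

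$$\tau_j^{1-p}\ge\frac{m_j}{8}\,\ell_j^{1-p},\qquad\text{that is,}\qquad m_j\le\tfrac14\,2^{2j-J}.$$

Now choose a leaf uniformly at random, and follow the path from $a$ down to that leaf and then up to $b$. It uses a given branch of depth $j$ with probability $2^{-j}$. It therefore contains a steep step crossing $t$ with probability at most $\sum_jm_j2^{-j}<\frac12$.

Some step of the path must cross $t$. So with probability at least $\frac12$, the path crosses $t$ by a step that is not steep. The path has $2M$ steps of each depth, and integrating over $t$ gives

$$\frac\delta2\le\sum_{j=1}^J2M\cdot2\tau_j\le8M\tau_J .$$

This is (4). □

**Theorem 3** (Lower bound)**.** *For every $p>1$ there is $c_p>0$ such that, for all $\beta\ge p-1$ and $n\ge2$,*

$$D_{p,\beta}(n)\ge\max\Big(c_p\,n^{\frac1p},\ (n-1)^{1-\frac{p-1}\beta}\Big).$$

*Proof.* For the second bound take $X=\{1,\dots,n\}\subset\mathbb R$. In any embedding, consecutive points have $r\le1$. Thus $r(1,n)\le(n-1)^{p-1}$ by (1), which gives the claim.

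For the first bound let $M:=\lceil2^{J/(p-1)}\rceil$. Let $\rho$ be the geodesic distance on $\mathcal H(J,M)$ in which steps of depth $j$ have length $\alpha^j/M$. Then $\rho(a,b)\ge\alpha^J$. A path between vertex-disjoint branches of depth $j$ traverses a whole branch adjacent to the first, so its length is at least $\alpha^{j-1}$.

Suppose that $\rho$ embeds with distortion $D\le M/(\kappa\alpha)$. Put $\sigma:=\beta/(p-1)\ge1$, so that $(\rho/D)^\sigma\le d\le\rho^\sigma$. The hypotheses of Lemma 3 then hold with $\ell_j:=(\alpha^j/M)^\sigma$, and (4) gives

$$(\alpha^J/D)^\sigma\le d(a,b)\le2C_0\,(\alpha^J/M)^\sigma.$$

Thus $D\ge M/(2C_0)$. Every embedding therefore has distortion at least $M/\max(\kappa\alpha,2C_0)$.

The space has at most $8\cdot2^{Jp/(p-1)}$ points. Take the largest $J$ for which this number is at most $n$; then $M=\Omega(n^{1/p})$. If there is no such $J\ge1$, then $n$ is bounded in terms of $p$ and the claim follows from $D\ge1$. □

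## 5 Upper bound

We now show that the exponents in Theorem 3 cannot be raised.

**Theorem 4** (Upper bound)**.** *Let $p>1$, $\beta\ge p-1$ and $\varepsilon>0$. There is $C=C(p,\beta,\varepsilon)$ such that every $n$-point metric space $X$ embeds into $r_{\mathcal G,p}^{1/\beta}$, for some graph with vertex set exactly $X$, with distortion at most*

$$C\,n^{\max\left(\frac1p,\ 1-\frac{p-1}\beta\right)+\varepsilon}.$$

By Theorem 1, the main case is that of a subset of $\mathbb R^\nu$ for a fixed integer $\nu>p$. We will wire together the points near each grid cube, using smaller resistances in more crowded cubes. The danger is that these wires form many parallel paths between distant points. To prevent this, we choose them only after projecting the points to a set of dimension $\lfloor p\rfloor$.

Throughout this section $|X|=n\ge2$, $h:=\lceil\log_2n\rceil$, and $|\cdot|$ is the maximum norm. Cubes of a grid are half-open. For a cube $Q$, let $\hat Q$ be the concentric cube of nine times the side; it is a union of $9^\nu$ grid cubes. The *$j$-skeleton* of the grid is the union of its closed $j$-dimensional faces.

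The first lemma is a discrete form of the Federer–Fleming projection [4]. Averaging over the centre of projection to control a $p$-energy is an idea of Hardt and Lin [7].

**Lemma 4** (Projection)**.** *There is $C_1=C_1(p,\nu)\ge1$ with the following property. Fix a grid and a map $z:X\to\mathbb R^\nu$. For each grid cube $Q$, let $E_Q$ be a finite set of weighted edges on $X$ whose ends are mapped into the closure of $\hat Q$. Then there is a map $z'$ from $X$ to the $\lfloor p\rfloor$-skeleton such that $z'(x)$ lies in every closed grid cube containing $z(x)$, and for every $Q$,*

$$\sum_{xy\in E_Q}A_{xy}|z'(x)-z'(y)|^p\le C_1\sum_{xy\in E_Q}A_{xy}|z(x)-z(y)|^p.$$

*Proof.* Scale the grid to side $1$. For $j=\nu,\dots,\lfloor p\rfloor+1$ in turn, we move the points from the $j$-skeleton to the $(j-1)$-skeleton, losing a constant factor in each sum. Points already in the $(j-1)$-skeleton stay fixed.

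Identify an open $j$-face $F$ with $(0,1)^j$, and choose a centre $c\in[\frac14,\frac34]^j$. Define

$$g(\xi):=\max_i\max\Big(\frac{\xi_i-c_i}{1-c_i},\frac{c_i-\xi_i}{c_i}\Big),\qquad \phi(\xi):=c+\frac{\xi-c}{g(\xi)}\in\partial F\quad(\xi\neq c).$$

The function $g$ is $4$-Lipschitz, equals $1$ on $\partial F$, and satisfies $|\xi-c|\le g(\xi)\le1$ on $F$. Hence for $\xi,\zeta\in F\setminus\{c\}$,

$$|\phi(\xi)-\xi|\le1-g(\xi)\le4\operatorname{dist}(\xi,\partial F),\qquad|\phi(\xi)-\phi(\zeta)|\le\frac{5|\xi-\zeta|}{|\xi-c|}.$$

A point of the $j$-skeleton outside $F$ is at distance at least $\operatorname{dist}(\xi,\partial F)$ from $\xi$. So an edge whose ends are not in a common open $j$-face is stretched by a factor of at most $9$, whatever the centres.

For the edges inside $F$, choose $c$ uniformly at random. Since $j>p$, the expectation of $|\xi-c|^{-p}$ is bounded uniformly in $\xi$. The contribution of these edges to the sum for $Q$ therefore grows by a bounded factor in expectation. At most $10^\nu$ sets $E_Q$ have an edge inside $F$. By Markov's inequality and a union bound, some centre avoids the finitely many points and gives a bounded factor for all these sets at once. Choose such a centre in each face. □

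The second lemma uses the familiar device of ordering points along a space-filling curve (see [13]).

**Lemma 5** (Wiring)**.** *Let $Q$ be a grid cube of side $S$. Let $z$ map $Y\subseteq X$ into the part of the $\lfloor p\rfloor$-skeleton that lies in the closure of $\hat Q$. Then there is an unweighted graph on $Y$ with all degrees at most $2h$, in which any two vertices are joined by a path of at most $2h$ edges, and whose edges satisfy*

$$\sum_{xy}|z(x)-z(y)|^p\le C_2hS^p,\qquad C_2=C_2(p,\nu).$$

*Proof.* The Peano–Hilbert curve fills a $\lfloor p\rfloor$-dimensional cube and is Hölder with exponent $1/\lfloor p\rfloor\ge1/p$. By concatenating boundedly many such curves and line segments, we obtain a curve $\Gamma:[0,1]\to\mathbb R^\nu$ that covers $z(Y)$ and satisfies

$$|\Gamma(t)-\Gamma(t')|^p\le C_2S^p|t-t'|.$$

Assign to each $y$ a parameter at which $\Gamma$ visits $z(y)$, and list $Y$ as $y_0,y_1,\dots$ in order of parameter. For $0\le e<h$, join $y_{i2^e}$ to $y_{(i+1)2^e}$ whenever both exist. Each value of $e$ contributes at most $C_2S^p$ to the sum and at most $2$ to each degree. Clearing the lowest nonzero binary digit of an index follows an edge, so every vertex is within $h$ edges of $y_0$. □

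**Lemma 6.** *Let $p-1\le\beta<p$ and $\max(1,\beta)<\gamma<p$. Every $n$-point set $X\subset\mathbb R^\nu$ embeds into $r_{\mathcal G,p}^{1/\beta}$, for some graph on $X$, with distortion $O(h^{2+2/\beta}n^{1/\gamma})$. Here and in the proof, implied constants depend only on $p,\beta,\gamma,\nu$.*

*Proof.* Fix an integer $B\ge12$ with $B^{p-\gamma}\ge2C_1$. Scale and translate $X$ so that it lies in $[0,\infty)^\nu$ and distinct points are at distance at least $3Bn^{1/\gamma}$. A cube of *level* $m\ge0$ is a cube of the grid $B^m\mathbb Z^\nu$. For such a cube set

$$N(Q):=|X\cap\hat Q|,\qquad\lambda(Q):=B^mN(Q)^{-1/\gamma},$$

with $\lambda(Q)=\infty$ if $N(Q)=0$. Whenever $N(Q)\ge1$,

$$B^m/n\le B^m/n^{1/\gamma}\le\lambda(Q)\le B^m. \tag{6}$$

Call $Q$ *active* if $N(Q)\ge1$ and $\lambda(Q)\le B\lambda(R)$ for every cube $R$ with $\hat R\supseteq\hat Q$. We record two consequences.

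**(A)** If $N(Q)\ge1$, there is an active $R$ with $\hat R\supseteq\hat Q$ and $\lambda(R)\le\lambda(Q)$. Indeed, take $R$ to minimize $\lambda(R)$ subject to $\hat R\supseteq\hat Q$. The minimum exists by (6).

**(B)** If $Q$ is active, $Q\subseteq\hat R$, and the level of $Q$ is at most that of $R$, then $\lambda(Q)\le B^2\lambda(R)$. Indeed, the parent $R'$ of $R$ has $\hat R'\supseteq\hat Q\cup\hat R$, so $\lambda(Q)\le B\lambda(R')\le B^2\lambda(R)$.

The graph is built as in Figure 1. The procedure maintains a set $Y_m$ of *live* points and a drawing $z_m$ of all of $X$.

> **Initialization:** no edges, $Y_{-1}=X$, and $z_{-1}$ is the identity.
>
> **for** $m=0,1,2,\dots$ **do**
>
> 1. Obtain $z_m$ from $z_{m-1}$ by Lemma 4 on the grid of level $m$. Here $E_Q$ consists of the edges already created by cubes contained in $Q$.
> 2. Each active cube $Q$ of level $m$ creates the edges given by Lemma 5 for the set $Y_{m-1}\cap\hat Q$ and the map $z_m$. Each of these edges has resistance $\lambda(Q)^\beta$.
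> 3. Obtain $Y_m$ from $Y_{m-1}$ by discarding all but one of the live points in each active cube of level $m$ that contains any.
>
> **end for**

Figure 1: Construction of $\mathcal G$

Let $Q_m(x)$ be the cube of level $m$ containing $x$. By induction, $z_m(x)$ lies in the closure of $Q_m(x)$. Thus the hypotheses of both lemmas hold, and $|z_m(x)-x|\le B^m$. A cube containing all of $X$ is active. After its level only one point is live, so no more edges are created.

*The power of the drawing.* For $R$ of level $m$, let $W(R)$ be the sum of $A_{xy}|z_m(x)-z_m(y)|^p$ over the edges created by cubes $Q\subseteq R$. Lemmas 4 and 5 give

$$W(R)\le C_2h\sum_{j=0}^mC_1^{m-j}\sum_{\substack{Q\subseteq R\text{ active}\\ \text{of level }j}}B^{jp}\lambda(Q)^{-\beta}.$$

The inner summand equals $N(Q)\lambda(Q)^{\gamma-\beta}B^{j(p-\gamma)}$. At each level the numbers $N(Q)$ sum to at most $9^\nu N(R)$. Using (B) and $\gamma>\beta$, the inner sum is therefore

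$$O\big(B^{-(m-j)(p-\gamma)}\,B^{mp}\lambda(R)^{-\beta}\big).$$

Since $C_1B^{-(p-\gamma)}\le\frac12$, summing over $j$ gives

$$W(R)=O\big(hB^{mp}\lambda(R)^{-\beta}\big). \tag{7}$$

*Resistances are not too large.* Give an edge created by $Q$ the length $\lambda(Q)$. Let $x\ne y$ be points of $X$. Apply (A) to $Q_j(x)$, where $j$ is least with $B^j\ge|x-y|$. This gives an active cube $R$, of some level $m$, with $x,y\in\hat R$ and $\lambda(R)\le B|x-y|$.

Starting from $x_{-1}=x$, we define points $x_j\in Y_j\cap Q_j(x)$ for $j<m$. If $Q_j(x)$ is inactive, let $x_j=x_{j-1}$. Otherwise let $x_j$ be the surviving point of $Q_j(x)$. In that case Lemma 5, (6) and (B) give a path from $x_{j-1}$ to $x_j$ of length at most

$$2h\min\big(B^j,B^2\lambda(R)\big).$$

By (6), at most $h$ levels $j<m$ have $B^j>\lambda(R)$. These paths therefore have total length $O(h^2\lambda(R))$.

Do the same for $y$. Both $x_{m-1}$ and $y_{m-1}$ lie in $Y_{m-1}\cap\hat R$, so they are joined by at most $2h$ edges created by $R$. Hence $\mathcal G$ is connected. The ends of each edge are within its length in the metric $r^{1/\beta}$, so the triangle inequality gives

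$$r(x,y)^{1/\beta}=O(h^2|x-y|). \tag{8}$$

*Resistances are not too small.* Fix $a\ne b$ in $X$, and put $\mu:=|a-b|/(3Bn^{1/\gamma})\ge1$. Call a cube of level $j$ *near* if its distance from $a$ is at most $7B^j$. Each level has at most $16^\nu$ near cubes.

Let $Q^*$ be a near cube of the highest level among those with $\lambda(Q^*)\le\mu$, and call its level $m-1$. It exists by (6), since $Q_0(a)$ qualifies. Then

$$3B^m\le|a-b|,\qquad\text{and}\qquad\lambda(R)>\mu\ \text{ for every near }R\text{ of level at least }m. \tag{9}$$

Taking $R=Q_m(a)$ shows that $B^m>\mu$. Consider the labelling

$$u(x):=\big(1-B^{-m}|z_m(x)-z_m(a)|\big)_+ .$$

Its support $U$ lies in $\{x:|x-a|<3B^m\}$. Thus $u(a)=1$ and $u(b)=0$. Only edges that meet $U$ contribute to $P(u)$.

Suppose such an edge was created at a level at most $m$. The ancestor of level $m$ of the cube that created it is then near. By (7) and (9), these edges contribute at most

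$$B^{-mp}\sum_{R\text{ near, of level }m}W(R)=O(h\mu^{-\beta}).$$

To handle the later edges, we show that every cube $R$ of level $m$ that meets $U$ is active. The cube $\hat R$ contains the closed ball of radius $B^m$ about $a$. That ball contains $\hat Q^*$, because $B\ge12$. Hence $\lambda(R)\le B\lambda(Q^*)\le B\mu$. Any cube $R'$ with $\hat R'\supseteq\hat R$ is near and has level at least $m$, so $\lambda(R')>\mu$ by (9). Thus $R$ is active.

It follows that $|Y_m\cap U|\le16^\nu$. Each level $j>m$ therefore creates only $O(h)$ edges that meet $U$. They come from near cubes, so by (6) and (9) each has weight at most $\max(\mu,B^j/n)^{-\beta}$. Also $B^j/n\ge\mu B^{j-m-h}$. Since $0\le u\le1$, these edges contribute at most

$$O(h)\sum_{j>m}\mu^{-\beta}\max\big(1,B^{j-m-h}\big)^{-\beta}=O(h^2\mu^{-\beta}).$$

Altogether $r(a,b)^{1/\beta}\ge P(u)^{-1/\beta}=\Omega\big(h^{-2/\beta}n^{-1/\gamma}|a-b|\big)$. With (8), this proves the lemma. □

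*Proof of Theorem 4.* Suppose first that $\beta<p$. Theorem 1 and Lemma 6 give distortion $n^{2/\nu+1/\gamma}$, up to a constant and a power of $\log n$. Take $\nu$ large and $\gamma$ close to $p$.

Now let $\beta\ge p$. Choose $\beta_0\in[p-1,p)$ and put $t:=\beta/\beta_0>1$. Let $\rho'$ be the geodesic distance in the complete graph on $X$ with edge lengths $\rho(x,y)^t$. Hölder's inequality along a path gives

$$n^{1-t}\rho^t\le\rho'\le\rho^t.$$

By the first case, $\rho'$ embeds into $r^{1/\beta_0}$ with distortion $O(n^{1/p+\varepsilon/2})$. Taking $t$-th roots embeds $\rho$ into $r^{1/\beta}$ with distortion $O(n^\theta)$, where

$$\theta=1-\frac{\beta_0}{\beta}\cdot\frac{p-1}{p}+\frac\varepsilon2 .$$

For $\beta_0$ close enough to $p$, this is at most $1-\frac{p-1}\beta+\varepsilon$. □

Theorems 3 and 4 together prove (2). We do not know whether the factor $n^\varepsilon$ can be removed.

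## 6 Comparing values of $p$

One might hope to imitate a given value of the parameter with a smaller one by redesigning the graph. The double tree shows that this can cost a polynomial factor.

**Theorem 5.** *Let $1<p<s<\infty$. For every $n\ge2$ there is a graph $\mathcal H$ with at most $n$ vertices such that every embedding of $r_{\mathcal H,s}^{1/(s-1)}$ into any $r_{\mathcal G,p}^{1/(p-1)}$ has distortion at least*

$$c\,n^{\frac{s-p}{ps-2p+1}},\qquad c=c(p,s)>0.$$

*Proof.* Let $\eta:=\frac1{p-1}-\frac1{s-1}$ and $M:=\lceil2^{J\eta}\rceil$. Give each step of depth $j$ in $\mathcal H(J,M)$ the resistance $\ell_j^{s-1}$, where $\ell_j:=\alpha^j/M$. Write $\rho:=r_{\mathcal H,s}^{1/(s-1)}$. The ends of such a step satisfy $\rho\le\ell_j$.

A unit voltage drop spread evenly along a branch of depth $j$ has $s$-power $\alpha^{j(1-s)}$. Placing such a drop on each of the $2^J$ deepest branches of one tree shows that

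$$\rho(a,b)\ge\alpha^J2^{-J/(s-1)}.$$

Next, label a branch of depth $j$ with $1$, let the labels fall evenly to $0$ along the at most four adjacent branches, and use $0$ elsewhere. This shows that points on vertex-disjoint branches of depth $j$ satisfy

$$\rho\ge4^{-1/(s-1)}\alpha^{j-1}\ge\alpha^{j-2}.$$

If an embedding has distortion $D\le M/(\kappa\alpha^2)$, then Lemma 3 applies and gives

$$\alpha^J2^{-J/(s-1)}/D\le C_0\,\alpha^J2^{-J/(p-1)}.$$

So every embedding has $D\ge2^{J\eta}/\max(\kappa\alpha^2,C_0)$. The graph has at most $8\cdot2^{J(1+\eta)}$ vertices, and $\frac\eta{1+\eta}=\frac{s-p}{ps-2p+1}$. Choose $J$ as in the proof of Theorem 3. □

For example, when $p<2$, ordinary effective resistance can need distortion $\Omega(n^{2-p})$. We have no matching upper bound for finite $s$. As $s\to\infty$, the exponent tends to the value $1/p$ in (2).
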